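\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tP}{\tilde P}
\newcommand{\tr}{\tilde r}
\newcommand{\tu}{\tilde u}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Singh--Hemachandra Criteria for
Blackwell-Nash Equilibrium in Finite Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-player discounted stochastic games with finitely many states and
actions. Singh and Hemachandra gave two sets of conditions, each in a discrete
and a continuous time version, under which a pure stationary Nash equilibrium
is a Blackwell-Nash equilibrium (BNE). In the first set the equilibrium
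transitions are state independent, and in the second every state is absorbing
under the equilibrium. Each set also imposes inequalities on the rewards. We
derive all four theorems from one rearrangement of the series that defines the
discounted payoff, after which the loss from a deviation is a sum of
nonnegative terms. The proof needs no nonlinear program, optimality equation,
matrix inverse or threshold computation. For completeness we also prove their
single controller results: a stationary BNE can fail to exist, but a pure one
exists if the reward of the non-controlling player is additive.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Stochastic game, Blackwell-Nash
equilibrium, resolvent identity.

\section{Introduction}
A policy in a Markov decision process is Blackwell optimal if it is optimal for
all sufficiently large discount factors at once. Blackwell \cite{Blackwell}
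proved that a finite process has a pure stationary policy of this kind. Gimbert
and Zielonka \cite{GZ} studied such strategies in zero sum games of perfect
information, and Gaubert et al.\ \cite{GGK} bounded the discount factor beyond
which optimal strategies in these games are Blackwell optimal. The
corresponding notion for general sum games is the Blackwell-Nash equilibrium
(BNE). Singh et al.\ \cite{SHR} showed that discrete time single controller
additive reward (SC-AR) games have a pure stationary BNE. They also gave
conditions under which an equilibrium with one absorbing state is a BNE. Singh
and Hemachandra \cite{SH} weakened these conditions, found a second set, and
carried both sets over to continuous time games in the model of Neyman
\cite{Neyman}. They also extended the SC-AR theorem to continuous time, and
showed that it fails without additivity. Cavounidis et al.\ \cite{CGHST} later
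studied Blackwell equilibria of repeated games.

In this paper we give a simpler proof of the main result of \cite{SH} on
general games, the sufficiency of the two sets of conditions. It is stated
there as Theorems 6, 7, 12 and 14, and here as Theorems~\ref{main}
and~\ref{main-ct}. The only earlier proof known to us is the one in \cite{SH},
which follows \cite{SHR}. It computes the equilibrium payoff as a function of
the discount factor and inserts it into the nonlinear program of Filar et al.\
\cite{FSTV}. It then solves each incentive constraint for a threshold, treating
zero denominators separately. In continuous time the computation is repeated
with the optimality equations of each player.

We compare the equilibrium with a deviation directly. Both payoffs at a larger
discount factor are expanded in terms of the payoffs at the given one, and the
two series are compared term by term. Each set of conditions yields this
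comparison in about three lines. The continuous time statements then need no
separate analysis, because uniformizing the whole game turns their hypotheses
into the discrete time ones.

The expansion is the classical resolvent identity, a form of Abel summation.
Its closest use known to us is the idea behind the Patience Lemma
\cite[Lemma~5]{CGHST}: bounds on all continuation payoffs of a reward sequence
persist when the discount factor increases. The authors of \cite{CGHST} relate
that lemma to a theorem of Arrow and Levhari \cite{AL}. Uniformization is also
classical \cite{Serfozo}, and \cite{SH} applies it to the decision problem of
each player. Our contribution is the termwise comparison \eqref{termwise} under
the conditions of \cite{SH}. We include the single controller results so that
every numbered theorem of \cite{SH} is covered, but claim no new idea for them.
No proof below relies on a cited result.

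The paper is arranged as follows. Section~\ref{DT} treats discrete time. Its
main proof is in Section~\ref{suff} and does not depend on Section~\ref{SC}.
Section~\ref{CT} transfers the results to continuous time, and
Section~\ref{concl} concludes.

\section{Discrete time stochastic games}\label{DT}
We use the model of \cite{SH}. A game $(S,A^1,A^2,r^1,r^2,p)$ consists of
\begin{enumerate}
\item[(i)] a finite set $S$ of states;
\item[(ii)] a finite nonempty set $A^i(s)$ of actions for player $i=1,2$ at
each state $s$;
\item[(iii)] a reward $r^i(s,a^1,a^2)\in\mathbb R$, paid to player $i$ when
$(a^1,a^2)$ is played at $s$;
\item[(iv)] a probability $p(s'|s,a^1,a^2)$ that the next state is then $s'$.
\end{enumerate}
A stationary strategy $f$ of player 1 assigns to each $s$ a distribution $f(s)$
on $A^1(s)$. It is \emph{pure}, or deterministic, if each $f(s)$ is a point
mass. Stationary strategies $g$ of player 2 are defined in the same way. The
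two sets of stationary strategies are denoted by $F_S$ and $G_S$.

Averaging over $f(s)$ and $g(s)$ gives a stochastic matrix $P(f,g)$ and reward
vectors $r^i(f,g)\in\mathbb R^S$. For a discount factor $\beta\in[0,1)$, the
payoff vector of player $i$, indexed by the initial state, is
\begin{equation}\label{payoff}
v^i_\beta(f,g)=\sum_{t\ge0}\beta^tP(f,g)^t\,r^i(f,g).
\end{equation}
Inequalities between vectors are componentwise. As in \cite{SH}, a pair
$(f^*,g^*)\in F_S\times G_S$ is a \emph{Nash equilibrium at $\beta$} if
\begin{equation}\label{nash}
v^1_\beta(f,g^*)\le v^1_\beta(f^*,g^*),\qquad
v^2_\beta(f^*,g)\le v^2_\beta(f^*,g^*)
\end{equation}
for all $f\in F_S$ and $g\in G_S$. We write $\one=(1,\dots,1)^T$ and call its
multiples \emph{constant} vectors. A stochastic matrix preserves inequalities
between vectors and fixes every constant vector.

\subsection{Blackwell-Nash equilibrium in discrete time}

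\begin{definition}[\cite{SHR}]
A stationary pair is a BNE if, for some $\beta_0\in[0,1)$, it is a Nash
equilibrium at each $\beta\in[\beta_0,1)$.
\end{definition}

\subsubsection{Single controller games}\label{SC}
Player 2 is the \emph{single controller} if $p(s'|s,a^1,a^2)$ does not depend
on $a^1$. The game is \emph{SC-AR} if in addition
$r^1(s,a^1,a^2)=r^1_1(s,a^1)+r^1_2(s,a^2)$ for some functions $r^1_1,r^1_2$.

\begin{example}[{\cite[Example 2]{SH}}]\label{counter}
Let $S=\{1,2\}$. At state 1, player 1 picks a row and player 2 a column of the
reward table
\[
\begin{array}{|c|c|}\hline (4,9)&(6,3)\\\hline (5,4)&(4,5)\\\hline\end{array}\;.
\]
The first column keeps the game at state 1, and the second moves it to state 2.
At state 2 each player has one action, the rewards are $(6,7)$, and the game
returns to state 1.
\end{example}

\begin{theorem}[{cf.\ \cite[Theorem 3]{SH}}]\label{noBNE}
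In Example~\ref{counter}, no stationary pair is a Nash equilibrium at two
different discount factors. In particular there is no stationary BNE.
\end{theorem}

\begin{proof}
Let $x$ and $y$ be the probabilities of the first row and the first column. The
payoff $V$ of player 2 from state 1 satisfies
\[
V=y(4+5x+\beta V)+(1-y)(5-2x+7\beta+\beta^2V).
\]
So $(1-\beta)V$ is the mean of $L=4+5x$ and $R=(5-2x+7\beta)/(1+\beta)$ with
weights proportional to $y$ and $(1-y)(1+\beta)$.

In an equilibrium, player 1 maximizes the immediate reward at state 1, having
no influence on the transitions. Thus $y=1$ forces $x=0$ and $L<R$, while $y=0$
forces $x=1$ and $L>R$. In both cases player 2 gains by changing column. Hence
$0<y<1$, which is optimal only if $L=R$, that is, $(7x-1)+\beta(5x-3)=0$. If
this held for two values of $\beta$, then $x$ would equal both $1/7$ and $3/5$.
\end{proof}

The next theorem is needed only for its continuous time counterpart. Its proof
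uses the rational function argument of Blackwell \cite{Blackwell} and the
improvement step of Howard \cite{Howard}.

\begin{theorem}[\cite{SHR}]\label{scar}
A finite discrete time SC-AR game has a pure stationary BNE.
\end{theorem}

\begin{proof}
Let $f^*$ pick a maximizer of $r^1_1(s,\cdot)$ at each $s$. Then
$r^1(f,g)\le r^1(f^*,g)$ and $P(f,g)=P(f^*,g)$ for all $f,g$. By
\eqref{payoff}, $f^*$ is a best response to every $g$ at every $\beta$.

Write $P_g=P(f^*,g)$, $r_g=r^2(f^*,g)$ and
$v_\beta(g)=v^2_\beta(f^*,g)=(I-\beta P_g)^{-1}r_g$. The functions
$\one^Tv_\beta(g)$ with $g$ pure are finitely many and rational in $\beta$. Any
two are identical or meet finitely often, so one pure $g^*$ gives the largest
of them throughout some interval $[\beta_0,1)$. Fix $\beta$ in this interval,
and put $v=v_\beta(g^*)$ and $d_g=r_g+\beta P_gv-v$. Then $d_{g^*}=0$, and
telescoping gives
\begin{equation}\label{improve}
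v_\beta(g)-v=\sum_{t\ge0}\beta^tP_g^t\,d_g\qquad(g\in G_S).
\end{equation}
The component $d_g(s)$ is an affine function of $g(s)$ alone. If it were
positive for some $g$ and $s$, it would be positive for some pure action at
$s$. Switching $g^*$ to that action at $s$ would give a pure $h$ with
$d_h\ge0$ and $d_h\ne0$. By \eqref{improve}, $\one^Tv_\beta(h)>\one^Tv$,
contrary to the choice of $g^*$. So $d_g\le0$ for every $g\in G_S$, and
\eqref{improve} shows that $g^*$ is a best response to $f^*$.
\end{proof}

\subsubsection{Sufficient conditions in general games}\label{suff}
We now drop all single controller assumptions. For a pure stationary pair
$(f^*,g^*)$, let $a^1_s,a^2_s$ be the actions it picks at $s$, and put
$\rho^i(s)=r^i(s,a^1_s,a^2_s)$. The following conditions are those of
\cite{SH}.

\subsubsection*{First set of conditions}
\begin{description}
\item[C1.] $(f^*,g^*)$ is a pure stationary Nash equilibrium at some
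$\hat\beta\in[0,1)$.
\item[C2.] All rows of $P(f^*,g^*)$ equal one probability vector
$(p_{s'})_{s'\in S}$.
\item[C3.] For all $s\in S$, $a^1\in A^1(s)$ and $a^2\in A^2(s)$,
\begin{align*}
\sum_{s'}p(s'|s,a^1,a^2_s)\rho^1(s')&\le\sum_{s'}p_{s'}\rho^1(s'),\\
\sum_{s'}p(s'|s,a^1_s,a^2)\rho^2(s')&\le\sum_{s'}p_{s'}\rho^2(s').
\end{align*}
\end{description}

\subsubsection*{Second set of conditions}
\begin{description}
\item[D1.] The same as \textbf{C1}.
\item[D2.] $P(f^*,g^*)=I$.
\item[D3.] For all $s\in S$, $a^1\in A^1(s)$ and $a^2\in A^2(s)$,
\begin{align*}
\sum_{s'}p(s'|s,a^1,a^2_s)\rho^1(s')&\le r^1(s,a^1,a^2_s),\\
\sum_{s'}p(s'|s,a^1_s,a^2)\rho^2(s')&\le r^2(s,a^1_s,a^2).
\end{align*}
\end{description}

\begin{theorem}[{\cite[Theorems 6 and 7]{SH}}]\label{main}
Suppose that $(f^*,g^*)$ satisfies \textbf{C1}--\textbf{C3} or
\textbf{D1}--\textbf{D3}. Then it is a Nash equilibrium at every
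$\beta\in[\hat\beta,1)$, and hence a BNE.
\end{theorem}

\begin{proof}
The conditions are symmetric in the players, so it is enough to consider a
deviation $f\in F_S$ of player 1. Let $P,r,u$ be the transition matrix, the
reward vector of player 1 and the $\hat\beta$-discounted payoff vector of
player 1 under $(f^*,g^*)$. Let $\tP,\tr,\tu$ be the same objects under
$(f,g^*)$. By \eqref{payoff} and \eqref{nash},
\[
u=r+\hat\beta Pu,\qquad \tu=\tr+\hat\beta\tP\tu,\qquad \tu\le u.
\]
Substitute $r=u-\hat\beta Pu$ and $\tr=\tu-\hat\beta\tP\tu$ in \eqref{payoff},
and collect equal powers of $P$ and of $\tP$. The series converge absolutely,
and we obtain
\begin{equation}\label{abel}
v^1_\beta(f^*,g^*)-v^1_\beta(f,g^*)
=(u-\tu)+(\beta-\hat\beta)\sum_{t\ge1}\beta^{t-1}\bigl(P^tu-\tP^t\tu\bigr).
\end{equation}
It therefore suffices to show that
\begin{equation}\label{termwise}
\tP^t\tu\le P^tu\qquad\text{for all }t\ge1.
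\end{equation}

\noindent\textbf{First set.} Averaging \textbf{C3} over $f(s)$ gives
$\tP r\le Pr$. By \textbf{C2} the vector $Pu$ is constant. So
$u=r+\hat\beta Pu$ differs from $r$ by a constant vector, and $\tP u\le Pu$.
Hence
\[
\tP^t\tu\le\tP^tu\le\tP^{t-1}Pu=Pu=P^tu.
\]

\noindent\textbf{Second set.} Averaging \textbf{D3} over $f(s)$ gives
$\tP r\le\tr$. By \textbf{D2}, $r=(1-\hat\beta)u\ge(1-\hat\beta)\tu$. Hence
\[
\tP\tu\le\tP(r+\hat\beta\tu)\le\tr+\hat\beta\tP\tu=\tu,
\]
and by iteration $\tP^t\tu\le\tu\le u=P^tu$.
\end{proof}

\begin{remark}
By \eqref{abel} and \eqref{termwise}, the loss from each stationary deviation
is nondecreasing in $\beta$ on $[\hat\beta,1)$. Also, purity served only to
write down \textbf{C3} and \textbf{D3}. The proof applies unchanged to a mixed
stationary equilibrium if these conditions are read as $\tP r\le Pr$ and
$\tP r\le\tr$ respectively, for each player and each stationary deviation.
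\end{remark}

\begin{remark}
In Theorem~\ref{main}, any discount factor at which the pair is an equilibrium
may serve as $\hat\beta$. Since payoffs are continuous in $\beta$, these
factors form an interval $[\beta_0,1)$. The proofs in \cite{SH} pass through an
explicit formula for $\beta_0$. That formula is not part of the statements, and
we neither use nor rederive it.
\end{remark}

\section{Continuous time stochastic games}\label{CT}
A continuous time game \cite{Neyman,SH} has finite state and action sets as
before, and $r^i$ is now a reward per unit time. The transition probabilities
are replaced by rates $\mu(s',s,a^1,a^2)\ge0$ of jumping from $s$ to $s'\ne s$.
We set $\mu(s,s,a^1,a^2)=-\sum_{s'\ne s}\mu(s',s,a^1,a^2)$.

Under a stationary pair $(f,g)$ the state is a Markov chain with generator
$Q(f,g)$, whose $(s,s')$ entry is the average of $\mu(s',s,a^1,a^2)$ over
$f(s)$ and $g(s)$. At the discount rate $\alpha>0$, the expected discounted
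payoff of player $i$ is thus
\begin{equation}\label{payoff-ct}
V^i_\alpha(f,g)=\int_0^\infty e^{-\alpha t}e^{tQ(f,g)}r^i(f,g)\,dt.
\end{equation}
A \emph{Nash equilibrium at $\alpha$} is defined by \eqref{nash} with
$V^i_\alpha$ in place of $v^i_\beta$.

\subsection{A preliminary result}
Let $m=\|\mu\|=\max_{s,a^1,a^2}|\mu(s,s,a^1,a^2)|$, or let $m=1$ if all rates
vanish. The \emph{associated game} is the discrete time game with the same
states, actions and rewards, and with transition probabilities
\begin{equation}\label{assoc}
p(s'|s,a^1,a^2)=\frac{\mu(s',s,a^1,a^2)}{m}+\delta(s,s'),
\end{equation}
where $\delta$ is the Kronecker delta. These numbers are nonnegative and sum to
one over $s'$. The associated game does not depend on $\alpha$. The next lemma
is the usual uniformization formula \cite{Serfozo}.

\begin{lemma}\label{unif}
Let $\alpha>0$ and $\beta=m/(\alpha+m)$. For every stationary pair,
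$V^i_\alpha(f,g)=v^i_\beta(f,g)/(\alpha+m)$, where $v^i_\beta$ is the payoff in
the associated game. Thus the stationary Nash equilibria at $\alpha$ are those
of the associated game at $\beta$.
\end{lemma}

\begin{proof}
Omit $(f,g)$ from the notation. Since $Q=m(P-I)$, termwise integration in
\eqref{payoff-ct} gives
\[
V^i_\alpha=\sum_{n\ge0}\Bigl(\int_0^\infty e^{-(\alpha+m)t}\frac{(mt)^n}{n!}\,dt\Bigr)P^nr^i
=\frac1{\alpha+m}\sum_{n\ge0}\beta^nP^nr^i .
\]
The interchange is valid because the vectors $P^nr^i$ are bounded and
$\beta<1$.
\end{proof}

\subsection{Blackwell-Nash equilibrium in continuous time}

\begin{definition}[\cite{SH}]
A stationary pair is a BNE of a continuous time game if, for some
$\alpha_0>0$, it is a Nash equilibrium at each $\alpha\in(0,\alpha_0]$.
\end{definition}

The map $\alpha\mapsto m/(\alpha+m)$ is a decreasing bijection from
$(0,\infty)$ onto $(0,1)$. By Lemma~\ref{unif}, a continuous time game and its
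associated game have the same stationary BNE.

\subsubsection{A counterexample}
Take the rewards of Example~\ref{counter}. Let the rate from state 1 to state 2
be $0$ under the first column and $1$ under the second, and let the rate from
state 2 to state 1 be $1$. This is the single controller game of
\cite[Example~10]{SH}. Here $m=1$ and the associated game is
Example~\ref{counter}. By Theorem~\ref{noBNE} there is no stationary BNE.

\subsubsection{Single controller additive reward games}
A continuous time game is SC-AR if its rates do not depend on $a^1$ and $r^1$
is additive as in Section~\ref{SC}.

\begin{theorem}[{\cite[Theorem 11]{SH}}]
A finite continuous time SC-AR game has a pure stationary BNE.
\end{theorem}

\begin{proof}
By \eqref{assoc} the associated game is SC-AR, so Theorem~\ref{scar} applies.
\end{proof}

\subsubsection{Sufficient conditions in general games}
We keep the notation $a^i_s$ and $\rho^i$ of Section~\ref{suff}. The continuous
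time conditions of \cite{SH} read as follows.

\subsubsection*{First set of conditions}
\begin{description}
\item[M1.] $(f^*,g^*)$ is a pure stationary Nash equilibrium at some
$\hat\alpha>0$.
\item[M2.] For some probability vector $(p_{s'})_{s'\in S}$, the $(s,s')$ entry
of $Q(f^*,g^*)$ is $m\,(p_{s'}-\delta(s,s'))$ for all $s,s'\in S$.
\item[M3.] The inequalities \textbf{C3} hold with
$\mu(s',s,\cdot,\cdot)/m+\delta(s,s')$ in place of $p(s'|s,\cdot,\cdot)$.
\end{description}

\subsubsection*{Second set of conditions}
\begin{description}
\item[N1.] The same as \textbf{M1}.
\item[N2.] $Q(f^*,g^*)=0$.
\item[N3.] The inequalities \textbf{D3} hold with
$\mu(s',s,\cdot,\cdot)/m+\delta(s,s')$ in place of $p(s'|s,\cdot,\cdot)$.
\end{description}

\begin{theorem}[{\cite[Theorems 12 and 14]{SH}}]\label{main-ct}
Suppose that $(f^*,g^*)$ satisfies \textbf{M1}--\textbf{M3} or
\textbf{N1}--\textbf{N3}. Then it is a Nash equilibrium at every
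$\alpha\in(0,\hat\alpha]$, and hence a BNE.
\end{theorem}

\begin{proof}
By \eqref{assoc} and Lemma~\ref{unif}, the pair satisfies
\textbf{C1}--\textbf{C3} or \textbf{D1}--\textbf{D3}, respectively, in the
associated game, with $\hat\beta=m/(\hat\alpha+m)$. If $0<\alpha\le\hat\alpha$,
then $m/(\alpha+m)\in[\hat\beta,1)$. Apply Theorem~\ref{main} and then
Lemma~\ref{unif}.
\end{proof}

\section{Conclusions}\label{concl}
The four sufficiency theorems of \cite{SH} have a common explanation. Under
either set of discrete time conditions, a deviating player's expected
continuation payoff, discounted by $\hat\beta$, is at no date larger than under
equilibrium play. The payoff at any larger discount factor is a nonnegative
combination of these continuation payoffs, with coefficients that do not depend
on the strategies. So the deviation stays unprofitable. Uniformization carries
this conclusion, and the single controller results, to continuous time.

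\end{document}
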